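\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title[Constant payoff along vanishing partitions]{Markov strategies with constant payoff along vanishing partitions in finite-state stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The second conjecture of Sorin, Venel and Vigeral concerns zero-sum games whose values converge uniformly. It asks for one pair of strategies, depending on the time $t\in[0,1]$ and on the state, that induces almost optimal play with constant payoff for every evaluation with small nonincreasing weights. We read it as a statement on the induced strategies, and study it in stochastic games with finitely many states, compact action sets and continuous data.

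If the values converge, one pair of rules, which also see the weight and the rank of the current stage, works along every \emph{tame} sequence of evaluations (one whose weight is essentially carried by boundedly many time scales). Along any other sequence the conclusion fails, in some six-state game with convergent values. For a given game, suitable Markov strategies, computed from the evaluation, exist for all evaluations if and only if the weighted values converge. When the discounted values have bounded variation, in particular with finite action sets, one pair of rules seeing only time, state and current weight works for all evaluations.
\end{abstract}

\maketitle

\section{Presentation}

A \emph{game} is a zero-sum stochastic game with a finite set of states $S$, compact metric action sets $I(s)$ and $J(s)$, a continuous payoff $g$ with values in $[0,1]$ and a continuous transition $q$. Player 1 maximizes. States and past actions are observed, and $s_m$, $g_m$ are the state and the payoff at stage $m$. A strategy is \emph{Markov} if it depends only on the stage and on the current state. The game is {\bf regular} if the $n$-stage values $v_n$ converge to some $v\in[0,1]^S$. By Ziliotto \cite{Z1}, this holds if and only if the discounted values $v_\lambda$ converge to $v$.

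A {\bf partition} $\Pi$ is a nonincreasing sequence of weights $\alpha_m\ge0$ with sum 1. Stage $m$ begins at time $t_m=\sum_{k<m}\alpha_k$, and $\alpha_1$ is the mesh. The game $G_\Pi$ has payoff $\E\sum_m\alpha_mg_m$ and value $v_\Pi$. A sequence $(\Pi_n)$ is \emph{vanishing} if its mesh goes to 0. The index $n$ is omitted from the weights.

Sorin, Venel and Vigeral \cite{SVV} proved that in a regular one-player problem the payoff accumulates at the constant rate $v$ along almost optimal plays. They closed with two conjectures for two players. The first asks for a pair of almost optimal strategies with this behavior in each long finite game. The second asks for a \emph{single} pair, defined on $[0,1]$ and depending only on time and state, which induces such strategies for every partition of small mesh. It expresses the idea that long games are discretizations of one game on $[0,1]$, and it is the subject of this paper.

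Let $(\Pi_n)$ be vanishing and let $(\sigma_n,\tau_n)$ be strategies in $G_{\Pi_n}$. They have property {\bf Q} if, for every initial state $s$:
\begin{itemize}
\item[{\bf Q1}] $\sigma_n$ guarantees $v(s)-o(1)$ and $\tau_n$ guarantees $v(s)+o(1)$ in $G_{\Pi_n}$;
\item[{\bf Q2}] $\sup_M\big|\E^s_{\sigma_n,\tau_n}\sum_{m<M}\alpha_mg_m-t_Mv(s)\big|\to0$;
\item[{\bf Q3}] $\E^s_{\sigma_n,\tau_n}\sup_M\big|\sum_{m<M}\alpha_m(g_m-v(s_m))\big|\to0$.
\end{itemize}
{\bf Q1} and {\bf Q2} are the conjectured properties. {\bf Q3} adds that the realized payoff follows the value of the current state.

The conjecture does not say how a strategy on $[0,1]$ induces one in $G_\Pi$. Its model is the Big Match, where the absorbing action is played at stage $m$ with probability $\alpha_m/(1-t_m)$. Accordingly, a {\bf rule} of player 1 assigns to each $(t,s)$ a family of mixed actions $\sigma(t,s;\alpha,m)$, indexed by a weight $\alpha$ and a rank $m$. In $G_\Pi$ it induces the Markov strategy that plays $\sigma(t_m,s_m;\alpha_m,m)$ at stage $m$. Rules of player 2 are defined in the same way. A rule sees neither the past play, nor the initial state, nor the future weights. It is \emph{rank-free} if it does not depend on $m$.

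Finally, call a vanishing sequence {\bf tame} if
\begin{equation}\label{tame}
\lim_{\theta\to0}\ \limsup_{n\to\infty}\sum_{m\,:\ m\alpha_m<\theta}\alpha_m=0 .
\end{equation}

We will prove that every regular game has a pair of rules satisfying {\bf Q} along all tame sequences, and that no other sequence can be added. We then characterize the games in which Markov strategies achieve {\bf Q} along all vanishing sequences. If $v_\lambda$ has bounded variation, one pair of rank-free rules does so, which is the conjecture in the form suggested by the Big Match.

\section{Examples and comments}

1) Let $f\ge0$ be nonincreasing with $\int_0^\infty f=1$, and let $\alpha_m=\int_{(m-1)/T}^{m/T}f$ with $T\to\infty$. The upper limit in (\ref{tame}) is at most $\int f(x)\mathbf 1_{\{xf(x)\le\theta\}}dx$, so the sequence is tame. This covers finite horizons and discounting. Averages of boundedly many such evaluations, with unrelated scales $T$, are tame as well. Logarithmic means, where $\alpha_m$ is proportional to $1/m$ for $m\le n$, are not.

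2) A constant payoff was obtained by Sorin and Vigeral \cite{SV} for discounted absorbing games, and by Catoni, Oliu-Barton and Ziliotto \cite{COZ} for all discounted games with finite action sets. With finite action sets again, Oliu-Barton \cite{OB} treats more general weights in absorbing games and in a related class, and Ragel and Ziliotto \cite{RZ} construct Markov strategies for finite horizons. In the present class not every almost optimal pair has a constant payoff \cite{SV}, so the pair has to be selected.

3) Concerning values, Ziliotto \cite{Z2} proves that $v_\Pi\to v$ in a regular game when the weights are close to piecewise constant ones with boundedly many pieces, and for all partitions when $v_\lambda$ has bounded variation. He also shows by an example that regularity alone does not cover all partitions, so some restriction on the conjecture is unavoidable. Convergence of the values along tame sequences can be deduced from his first result. Theorem \ref{B} below is the converse.

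4) The idea of playing optimally for the discount factor $\alpha_m/(1-t_m)$ comes from \cite{Z2}, and that of freezing this factor on intervals from \cite{RZ}. Both papers use the Puiseux expansion of $v_\lambda$ \cite{BK} or its consequences, as does \cite{COZ}, where the derivative of $v_\lambda$ is related to the payoff along the play. In a regular game $v_\lambda$ may have unbounded variation and $\lambda\,dv_\lambda/d\lambda$ need not go to 0 (use Proposition 7 in Vigeral \cite{V}). We will only use that a similar derivative is small \emph{on average}, and cancel its fluctuations over time, for all states at once, by the argument of Blackwell \cite{B}.

5) We do not construct a continuous-time game with a payoff function of its own. All statements bear on the induced strategies. The negative result does not depend on how these are defined.

\section{Main results}

\begin{theo}\label{A}
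Every regular game has a pair of rules whose induced strategies satisfy {\bf Q} along every tame sequence.
\end{theo}

\begin{theo}\label{B}
Let $(\Pi_n)$ be vanishing and not tame. There are a regular game with six states and perfect information, and a state $s$, such that $\liminf_n v_{\Pi_n}(s)<v(s)$. In this game no strategies satisfy {\bf Q1} along $(\Pi_n)$.
\end{theo}

\begin{theo}\label{C}
In a regular game, Markov strategies satisfying {\bf Q} exist along every vanishing sequence if and only if $v_\Pi\to v$ as the mesh of $\Pi$ goes to $0$.
\end{theo}

\begin{theo}\label{D}
If $\lambda\mapsto v_\lambda$ has bounded variation, there is a pair of rank-free rules whose induced strategies satisfy {\bf Q} along every vanishing sequence.
\end{theo}

In Theorem \ref{C} the strategies are computed from the whole partition. Its condition holds whenever there is a uniform value, since a nonincreasing evaluation is an average of Ces\`aro means. Examples are absorbing games \cite{MNR} and recursive games \cite{LS}. Theorem \ref{D} applies to all games with finite action sets \cite{BK}, and to games whose Shapley operator is definable in an o-minimal structure \cite{BGV}. Theorem \ref{B} is proved in Section 4.

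\subsection{Local errors}

Write $\|\cdot\|$ for the supremum norm. For $f\in\mathbb R^S$, let $qf$ be the expectation of $f$ at the next state, as a function of the current state and mixed actions. For $\mu>0$ put $V_\mu=v_{\mu/(1+\mu)}$. Shapley's equation becomes
\begin{equation}\label{sh}
V_\mu(s)=\val\big[\mu(g-V_\mu(s))+qV_\mu\big],
\end{equation}
where $\val$ is the value in mixed actions at state $s$. The map $\mu\mapsto V_\mu$ is locally Lipschitz. Given a partition, put
$$
\rho_m=1-t_m,\qquad \mu_m=\alpha_m/\rho_{m+1},\qquad r_m=g_m-v(s_m)\in[-1,1].
$$
If $t_l\le t^*<1$, then $\alpha_m\le\mu_m\le\alpha_m/(1-t^*)$ for $m<l$, hence $\sum_{m<l}\mu_m\le1/(1-t^*)$.

Let $(\nu_m)$ be positive numbers. Say that a Markov pair $(\sigma,\tau)$ has {\bf error at most $\eta$ on $[k,l)$ for $(\nu_m)$} if, for every state $s_k$:
\begin{itemize}
\item[(i)] $\E\big[\sum_{m=k}^{l-1}\nu_mr_m+v(s_l)-v(s_k)\big]$ is at least $-\eta$ under $\sigma$ and any strategy of player 2, and at most $\eta$ under $\tau$ and any strategy of player 1;
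\item[(ii)] $\big|\E\sum_{m=k}^{l-1}\nu_mr_m\big|\le\eta$ under $(\sigma,\tau)$.
\end{itemize}
Errors add over consecutive intervals. Replacing $(\nu_m)$ by $(\nu'_m)$ adds at most $\sum_{m=k}^{l-1}|\nu_m-\nu'_m|$.

\begin{lem}\label{glue}
Let $(\Pi_n)$ be vanishing and $(\sigma_n,\tau_n)$ be Markov. Assume that for each $t^*<1$ there are $\eta_n\to0$ such that $(\sigma_n,\tau_n)$ has error at most $\eta_n$ for $(\mu_m)$ on every $[k,l)$ with $t_l\le t^*$. Then {\bf Q} holds.
\end{lem}

{\bf Proof}

Fix $t^*$. The stages $m$ with $t_{m+1}>t^*$ have total weight at most $1-t^*+\alpha_1$. As $t^*$ is arbitrary, it is enough to consider indices $M$ with $t_M\le t^*$.

Let $X_M=\sum_{m<M}\mu_mr_m+v(s_M)-v(s_1)$. Then
$$
\rho_{m+1}(X_{m+1}-X_m)=\alpha_mg_m+\rho_{m+1}v(s_{m+1})-\rho_mv(s_m),
$$
and summation by parts gives
\begin{equation}\label{abel}
\sum_{m<M}\alpha_mg_m+\rho_Mv(s_M)-v(s_1)=\sum_{m<M}\alpha_mX_m+\rho_MX_M .
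\end{equation}
The right side is a convex combination of the $X_m$, so (i) yields {\bf Q1}.

Under $(\sigma_n,\tau_n)$, (i) and (ii) give $|\E X_M|\le\eta_n$ and $|\E v(s_M)-v(s_1)|\le2\eta_n$. By (\ref{abel}), $|\E\sum_{m<M}\alpha_mg_m-t_Mv(s_1)|\le3\eta_n$. This yields {\bf Q2}.

For {\bf Q3}, fix $\delta>0$. For $n$ large, cut the stages under consideration into at most $1+2/\delta$ intervals of weight at most $\delta$. Let $Y_i$ be the sum of $\alpha_mr_m$ over the $i$-th interval and $\bar Y_i$ its expectation given the history at the beginning of that interval. Since $\alpha_m=\rho_{m+1}\mu_m$ and $\rho_m$ is nonincreasing, (ii) and summation by parts give $|\bar Y_i|\le\eta_n$. Moreover $\sum_i\E(Y_i-\bar Y_i)^2\le\delta$. By Doob's inequality,
$$
\E\max_{M:\,t_M\le t^*}\Big|\sum_{m<M}\alpha_mr_m\Big|\le2\sqrt\delta+\delta+(1+2/\delta)\eta_n .
$$
Let $n\to\infty$, then $\delta\to0$. \qed

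\subsection{Balancing the payoff}

The first lemma is a variant of the formula of Mills \cite{M} for the derivative of a value.

\begin{lem}\label{env}
Let $A_\kappa(x,y)$ be continuous bilinear payoffs on the mixed actions at a state, with a real parameter $\kappa$. Assume that at $\kappa_0$ the map $\kappa\mapsto A_\kappa$ has a derivative $A'$ for the uniform norm, and that $\kappa\mapsto\val A_\kappa$ has a derivative $a'$. Then some optimal pair $(x,y)$ of $A_{\kappa_0}$ satisfies $A'(x,y)=a'$.
\end{lem}

{\bf Proof}

Let $x$ be optimal in $A_{\kappa_0}$ and $y_\kappa$ be optimal in $A_\kappa$. Then
$$
A_\kappa(x,y_\kappa)-A_{\kappa_0}(x,y_\kappa)\le\val A_\kappa-\val A_{\kappa_0}.
$$
Divide by $\kappa-\kappa_0$ and take limit points $y^+$ and $y^-$ of $y_\kappa$ as $\kappa$ decreases, respectively increases, to $\kappa_0$. Both are optimal in $A_{\kappa_0}$, and $A'(x,y^+)\le a'\le A'(x,y^-)$. Take for $y$ a suitable convex combination. \qed

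\medskip
The next lemma is the main step. Its hypothesis bears only on values.

\begin{lem}\label{bal}
For all $\varepsilon,c\in(0,1]$ there is $\delta=\delta(\varepsilon,c)\in(0,c/2]$ with the following property. Let $0<\nu_m\le\delta$ with $\sum_m\nu_m=\infty$. Assume that for each $\kappa\in[1,2]$ there are vectors $U_m$, $m\ge1$, such that
\begin{equation}\label{flat}
\|U_m-v\|\le\delta,\qquad U_m(s)=\val\big[\kappa\nu_m(g-U_m(s))+qU_{m+1}\big].
\end{equation}
Then some Markov pair has error at most $c+\varepsilon\sum_{m=k}^{l-1}\nu_m$ for $(\nu_m)$ on every interval $[k,l)$.
\end{lem}

{\bf Proof}

Let $d=|S|$, take an integer $p\ge8d/\varepsilon^2$, and set $\omega=c/(4p)$ and $\delta=\varepsilon\omega/(12p)$. The \emph{mass} of a set of stages is the sum of its $\nu_m$. Cut the stages into consecutive \emph{blocks} of mass between $\omega$ and $2\omega$, and group the blocks into \emph{periods} of $p$ blocks.

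\emph{Step 1: one block.} Consider a block $[b,b')$ and $\kappa\in K=[1,1+\varepsilon/2]$. Define $H^\kappa_{b'}=v$ and
\begin{equation}\label{H}
H^\kappa_m(s)=\val\big[\kappa\nu_m(g-v(s))+qH^\kappa_{m+1}\big],\qquad b\le m<b'.
\end{equation}
Comparison with (\ref{flat}) gives $\|H^\kappa_m-U_m\|\le\|H^\kappa_{m+1}-U_{m+1}\|+2\nu_m\delta$. Therefore
\begin{equation}\label{pin}
\|H^\kappa_m-v\|\le2\delta+4\omega\delta\le3\delta .
\end{equation}
The $H^\kappa_m$ are Lipschitz in $\kappa$, so for almost every $\kappa$ all of them are differentiable. For such a $\kappa$, apply Lemma \ref{env} to (\ref{H}) at each stage and state. This gives a Markov pair $\pi_\kappa$ on the block, optimal in all the games (\ref{H}), under which
$$
\partial_\kappa H^\kappa_m(s)=\nu_m(g-v(s))+q\,\partial_\kappa H^\kappa_{m+1}.
$$
Hence $R_\kappa(s):=\partial_\kappa H^\kappa_b(s)$ is the expectation of $\sum_{m=b}^{b'-1}\nu_mr_m$ under $\pi_\kappa$, starting from $s_b=s$. In particular $\|R_\kappa\|\le2\omega$. By (\ref{pin}) at the two ends of $K$, the average $\bar R$ of $R_\kappa$ over $K$ satisfies
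\begin{equation}\label{avg}
\|\bar R\|\le12\delta/\varepsilon=\omega/p .
\end{equation}

\emph{Step 2: one period.} We choose one $\kappa$ for each block of the period, in order. Suppose that $i<p$ blocks have been treated. Let $P$ be the transition matrix across these blocks, and let $Z_i(s)$ be the expectation of $\sum\nu_mr_m$ over them when the period starts in $s$. Thus $Z_0=0$ and $\|Z_i\|\le2p\omega$. Playing $\pi_\kappa$ on the next block gives $Z_{i+1}=Z_i+PR_\kappa$.

Use the Euclidean structure of $\mathbb R^S$. By (\ref{avg}), the average of $\langle Z_i,PR_\kappa\rangle$ over $K$ is at most $2d\omega^2$. Choose a point of differentiability $\kappa$ at which this scalar product is at most $2d\omega^2$. Then $|Z_{i+1}|_2^2\le|Z_i|_2^2+8d\omega^2$, and finally
\begin{equation}\label{Z}
\|Z_p\|\le\omega\sqrt{8dp}\le\varepsilon p\omega .
\end{equation}
The chosen parameters do not depend on the play. Doing this in every period therefore defines a Markov pair.

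\emph{Step 3: the error.} Let $[k,l)$ have mass $N$. By (\ref{Z}), each complete period contributes to (ii) at most $\varepsilon$ times its mass. There are at most two incomplete periods, and they contribute at most $4p\omega=c$.

For (i), consider the part of $[k,l)$ lying in one block. By optimality in (\ref{H}) and by (\ref{pin}), each player secures (i) on this part, for the numbers $\kappa\nu_m$, up to $6\delta$. At most $2+N/\omega$ blocks are met, and $|\kappa-1|\le\varepsilon/2$. The total is at most $\varepsilon N/2+6\delta(2+N/\omega)\le c+\varepsilon N$. \qed

\subsection{Proof of Theorem \ref{C}}

{\bf Q1} implies $v_{\Pi_n}\to v$, so the condition is necessary.

Conversely, fix an integer $j\ge2$ and a partition of small mesh. Let $M$ be the last index with $t_M\le1-1/j$. Put $\nu_m=\mu_m$ for $m<M$ and $\nu_m=\mu_{M-1}$ for $m\ge M$, so that $0<\nu_m\le j\alpha_1$. For $\kappa\in[1,2]$ and $k\ge1$, the numbers
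$$
\alpha'_m=\kappa\nu_m\prod_{i=k}^m(1+\kappa\nu_i)^{-1},\qquad m\ge k,
$$
have sum 1. They are nonincreasing: this is clear from stage $M-1$ on, and for $m+1<M$,
$$
\frac{\alpha'_{m+1}}{\alpha'_m}=\frac{\mu_{m+1}}{\mu_m(1+\kappa\mu_{m+1})}\le\frac{\mu_{m+1}}{\mu_m(1+\mu_{m+1})}=\frac{\alpha_{m+1}}{\alpha_m}.
$$
They form a partition of mesh at most $2j\alpha_1$. Let $U_k$ be its value. The recursion in (\ref{flat}) is Shapley's equation for these values, and $\sup_{k,\kappa}\|U_k-v\|\to0$ as $\alpha_1\to0$ by assumption.

For small mesh, Lemma \ref{bal} with $\varepsilon=1/j^2$ and $c=1/j$ thus gives a Markov pair with error at most $2/j$ for $(\mu_m)$ on every subinterval of $[1,M)$. Along a vanishing sequence, let $j$ go to infinity slowly enough and apply Lemma \ref{glue}. \qed

\subsection{Proof of Theorem \ref{A}}

The rule will use Lemma \ref{bal} with a constant sequence close to $\mu_m$. Each change of this constant has a cost, and a partition can run through very many scales in almost no time. The rank of the stage allows the rule to ignore such scales.

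\emph{Rounding.} A sequence $\beta_j$ decreasing to 0 is chosen below. A stage with data $(t,\alpha,m)$ has \emph{precision} $j$ if $\beta_{j+1}<\alpha\le\beta_j$. The rules are arbitrary when $\alpha=0$ or $\alpha>\beta_1$. At precision $j$, round upwards
\begin{itemize}
\item $\alpha$ to an integer power $\tilde\alpha$ of $1+1/j$,
\item $1-t$ to a multiple $\tilde\rho$ of $1/j$,
\item $m$ to a power $\tilde m$ of 2,
\end{itemize}
and put $\tilde\mu=\tilde\alpha/\tilde\rho\le2j\beta_j$. Along a vanishing sequence the precision $j_0$ of the first stage goes to infinity, and later stages have precision at least $j_0$. Hence, for each $t^*<1$,
\begin{equation}\label{round}
\tilde\mu_m/\mu_m\to1\quad\text{uniformly over the stages with }t_{m+1}\le t^*.
\end{equation}

\emph{Runs.} A stage of precision $j$ is \emph{active} if $\tilde m\tilde\alpha\ge1/j$, and \emph{idle} otherwise. The stages of precision $j$ form an interval, on which $\tilde\alpha$, $\tilde\rho$ and $\tilde m$ are monotone. Divide it into \emph{runs}: maximal intervals of idle stages, and maximal intervals of active stages with the same triple $(\tilde\alpha,\tilde\rho,\tilde m)$.

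The number of runs of precision $j$ is bounded by a constant $N_j$ that depends only on $j$. Indeed, if $m$ is active then $m\alpha_m\ge1/(4j)$. So the stages in $(m/2,m]\subset(\tilde m/4,\tilde m]$ have weight at least $1/(8j)$. A stage lies in at most two intervals of the form $(\tilde m/4,\tilde m]$, hence $\tilde m$ takes at most $16j$ values on active stages. Given $\tilde m$, the inequalities $1/j\le\tilde m\tilde\alpha\le4m\alpha_m\le4$ leave a bounded number of values for $\tilde\alpha$. There are at most $j$ values of $\tilde\rho$. Finally, two idle runs are separated by an active one.

\emph{The rules.} Let $c_j=2^{-j}/N_j$ and $\delta_j=\delta(1/j,c_j)$. By regularity we can choose $\beta_j$ such that $2j\beta_j\le\delta_j$ and
$$
\|V_\mu-v\|\le\delta_j\quad\text{for all }\mu\le4j\beta_j .
$$
For $\mu\le2j\beta_j$, the constant sequence $\nu_m=\mu$ satisfies (\ref{flat}) with $U_m=V_{\kappa\mu}$. Fix a Markov pair $\pi^{j,\mu}$ given by Lemma \ref{bal} for $\varepsilon=1/j$ and $c=c_j$. At precision $j$ the rules are as follows.
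\begin{itemize}
\item At an active stage $m$, play what $\pi^{j,\tilde\mu}$ prescribes at stage $m$ in the current state.
\item At an idle stage, play optimally in (\ref{sh}) with $\mu=\beta_{j+1}$.
\end{itemize}

\emph{The error.} On a part of an active run, the error for $(\mu_m)$ is at most $c_j+\sum(\tilde\mu_m/j+|\tilde\mu_m-\mu_m|)$. At an idle stage, each player keeps the expected change of $V_{\beta_{j+1}}$ to his disadvantage below $\beta_{j+1}\le\mu_m$. Since $2\|V_{\beta_{j+1}}-v\|\le c_j$, the error on a part of an idle run is at most $c_j+2\sum\mu_m$. Idle stages satisfy $m\alpha_m<1/j_0$. So on any $[k,l)$ with $t_l\le t^*$ the error is at most
$$
\sum_{j\ge j_0}2^{-j}+\sum_{m:\,t_{m+1}\le t^*}\Big(\frac{\tilde\mu_m}{j_0}+|\tilde\mu_m-\mu_m|\Big)+\frac2{1-t^*}\sum_{m:\,m\alpha_m<1/j_0}\alpha_m .
$$
Along a tame sequence this goes to 0, by (\ref{round}) and (\ref{tame}). Lemma \ref{glue} applies. \qed

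\subsection{Proof of Theorem \ref{D}}

Here $V_\mu$ converges to $v$ and $\int_0^1\|V'_\mu\|\,d\mu<\infty$. Keep the rounding above, but choose $\beta_j$ so that
$$
e_j:=\int_0^{4j\beta_j}\|V'_\mu\|\,d\mu\le2^{-j}/j^2 .
$$
To $(j,\tilde\alpha,\tilde\rho)$ associate the interval $W=[\tilde\mu,(1+1/j)\tilde\mu]\subset(0,4j\beta_j]$. Since $\int_Wd\mu/\mu\ge1/(2j)$, there is a point of differentiability $\nu\in W$ such that $h=\nu V'_\nu$ satisfies
\begin{equation}\label{h}
\|h\|\le2j\int_W\|V'_\mu\|\,d\mu .
\end{equation}
Apply Lemma \ref{env} to (\ref{sh}) at $\mu=\nu$, and multiply the resulting identity by $\nu$. At each state $s$ we get an optimal pair under which
\begin{equation}\label{cob}
\nu\big(g-V_\nu(s)-h(s)\big)+qh=h(s).
\end{equation}
The rules play this pair. They are rank-free. Let $\nu_m$ be the parameter used at stage $m$.

Consider an interval of stages on which $(j,\tilde\rho)$ is constant. The successive intervals $W$ have disjoint interiors and move towards 0. So the vectors $V_{\nu_m}$ stay within $e_j$ of $v$, and their total variation is at most $e_j$. By optimality in (\ref{sh}), (i) holds for $(\nu_m)$ with $\eta=3e_j+e_j\sum\nu_m$.

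For (ii), sum (\ref{cob}) over each subinterval where $\tilde\alpha$ is constant. By (\ref{h}), the norms of the corresponding vectors $h$ add up to at most $2je_j$. So (ii) holds with $\eta=4je_j+(2j+1)e_j\sum\nu_m$, which also dominates the bound for (i).

For each $j$ there are at most $j$ values of $\tilde\rho$. The error for $(\nu_m)$ on any $[k,l)$ with $t_l\le t^*$ is therefore at most
$$
4\sum_{j\ge j_0}2^{-j}+3\cdot2^{-j_0}\sum_{m<l}\nu_m .
$$
By (\ref{round}), $\nu_m/\mu_m\to1$ uniformly on these stages. Lemma \ref{glue} applies along every vanishing sequence. \qed

\section{An example with six states}

This section proves Theorem \ref{B}. The building block is a four-state game of the kind used to make $v_\lambda$ diverge, see Ziliotto \cite{Z3} and Renault \cite{R} (Section 2.2). We use two copies of it. For each discount factor at least one copy offers player 1 the action he needs, and he can change copies at a cost that vanishes very slowly. One change is negligible, but a sequence that is not tame calls for too many.

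\subsection{The game}

Let $X_1,X_2$ be compact sets with union $[0,1/2]$. Let $\varphi:[0,1/2]\to[0,1]$ be continuous and nondecreasing, with $\varphi(0)=0$. The payoff is 0 in states $A_1,A_2,0^*$ and 1 in states $B_1,B_2,1^*$. The states $0^*$ and $1^*$ are absorbing. For $i=1,2$:
\begin{itemize}
\item In $B_i$, player 2 chooses $y\in[0,1/2]$. The state goes to $A_i$ with probability $y$ and to $1^*$ with probability $y^2$.
\item In $A_i$, player 1 chooses either a \emph{move} $x\in X_i$ or a \emph{switch} $z\in[0,1/2]$. A move leads to $B_i$ with probability $x$ and to $0^*$ with probability $x^2$. A switch leads to $A_{3-i}$ with probability $z$ and to $0^*$ with probability $z\varphi(z)$.
\end{itemize}
With the remaining probability the state does not change.

For $\mu\le1/4$ let $\xi=\sqrt\mu$ and $u=1/(2+2\xi)\in[1/3,1/2]$. Define $F_\mu$ by
$$
F_\mu(0^*)=0,\quad F_\mu(A_i)=u,\quad F_\mu(B_i)=1-u,\quad F_\mu(1^*)=1 .
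$$
Since $1-2u=2u\xi$,
\begin{equation}\label{loss}
\mu(g-F_\mu(s))+qF_\mu-F_\mu(s)=
\begin{cases}
-u(x-\xi)^2&\text{for a move }x,\\
-u(\mu+z\varphi(z))&\text{for a switch }z,\\
u(y-\xi)^2&\text{in }B_i,\\
0&\text{in }0^*\text{ and }1^*.
\end{cases}
\end{equation}

\begin{lem}
The game is regular, and $v=1/2$ at the nonabsorbing states.
\end{lem}

{\bf Proof}

By (\ref{loss}), the choice $y=\xi$ shows that $V_\mu\le F_\mu$. Take $i$ with $\xi\in X_i$. The move $x=\xi$ shows that $V_\mu=F_\mu$ at $A_i$ and $B_i$. The switch $z=\xi$ gives $V_\mu(A_{3-i})\ge u/(1+\xi+\varphi(\xi))$. By (\ref{sh}), $V_\mu(B_{3-i})$ is a convex combination of 1 and $V_\mu(A_{3-i})$, hence at least $V_\mu(A_{3-i})$. All four values thus go to $1/2$. \qed

\subsection{Choice of the parameters}

Since $(\Pi_n)$ is not tame, after extraction there are $\gamma\in(0,1/3)$ and $\theta_n\le1$ decreasing to 0 such that the stages with $m\alpha_m<\theta_n$ have weight at least $3\gamma$ in $\Pi_n$. Call these stages \emph{light}. Let $M=M_n$ be the last index with $t_M\le1-\gamma$. For $n$ large, the light stages before $M$ have weight at least $\gamma$. For $m<M$ we have $\alpha_m\le\mu_m\le\alpha_m/\gamma$. Write $\xi_m=\sqrt{\mu_m}$.

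Say that a stage $m<M$ has \emph{level} $k$ if $4^{-k-1}<\alpha_m\le4^{-k}$. Let $T_k$ be the interval formed by the stages of level $k$ up to the last light one (empty if there is none). If this last stage is $m$, the weight of $T_k$ is at most $m4^{-k}<4\theta_n$. For each stage $m$ of level $k$,
\begin{equation}\label{gap}
(\xi_m/2,\,2\xi_m)\subset O_k:=\big(2^{-k-2},\,2^{1-k}/\sqrt\gamma\big).
\end{equation}

Fix an integer $D$ with $2^D\ge8/\sqrt\gamma$. Retain the nonempty $T_k$ with $k$ in one residue class modulo $D$, chosen so that their total weight is at least $\gamma/D$. The corresponding intervals $O_k$ are disjoint. Color the retained $T_k$ with 1 or 2 in chronological order, each time using the color that has less weight so far. The weights of the two colors then differ by at most $4\theta_n$ on every initial interval of stages, hence by at most $8\theta_n$ on every interval.

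Each $n$ uses finitely many $O_k$, and they approach 0 as $n\to\infty$. After a further extraction, all these intervals are disjoint and contained in $(0,1/2)$, and the positive numbers $z_n=\alpha_{M-1}<1/2$ decrease strictly to 0.

Let $X_i$ be $[0,1/2]$ minus all the intervals $O_k$ of color $i$, over all $n$. These two sets are compact and cover $[0,1/2]$. Let $\varphi(0)=0$ and $\varphi(z_n)=\sqrt{\theta_n}$, with $\varphi$ affine between consecutive $z_n$ and constant after the largest one.

\subsection{The loss of player 1}

Start from $A_1$ and let player 2 choose $y=\min(\xi_m,1/2)$ at stage $m$ (and $y=1/2$ if $\rho_{m+1}=0$). Fix any strategy of player 1. All the estimates below are uniform in this strategy. Let $L_m=(x-\xi_m)^2$ if he plays a move $x$ at stage $m$, $L_m=\mu_m+z\varphi(z)$ if he plays a switch $z$, and $L_m=0$ in the other states. Put $L=\E\sum_{m<M}L_m$.

\begin{lem}\label{L}
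There is $L_0>0$, depending only on $\gamma$ and $D$, such that $L\ge L_0$ for $n$ large.
\end{lem}

{\bf Proof}

Call a retained stage \emph{bad} if it has color $i$ and the state is $A_i$ or $B_i$. Let $\Theta$ be the total weight of the bad stages. We bound $\E\Theta$ in two ways.

\emph{Upper bound.} Let $T_k$ have color $i$, and suppose that $m\in T_k$ and $s_m=A_i$. A switch gives $L_m\ge\mu_m$. A move $x$ lies outside $O_k$, so $L_m\ge\max(x,\xi_m)^2/4$ by (\ref{gap}). In both cases $\alpha_m\le4L_m$.

Let $x_m$ be the move played in $A_i$ at stage $m$, and $x_m=0$ if there is none. Then $2^{-k}x_m\le2\xi_mx_m\le8L_m$. During $T_k$ the number of transitions from $B_i$ to $A_i$ exceeds the number of transitions from $A_i$ to $B_i$ by at most one. As $\alpha_m\le2^{-k}\xi_m$, this gives
$$
\E\sum_{m\in T_k}\alpha_m\mathbf 1_{\{s_m=B_i\}}\le2^{-k}\Big(1+\E\sum_{m\in T_k}x_m\Big)\le2^{-k}+8\,\E\sum_{m\in T_k}L_m .
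$$
The numbers $2^{-k}$ involved have sum at most $4\sqrt{\alpha_1}$, so
\begin{equation}\label{up}
\E\Theta\le12L+4\sqrt{\alpha_1}.
\end{equation}

\emph{Lower bound.} A switch $z$ at a stage $m<M$ gives $L_m\ge z\sqrt{\theta_n}$. Indeed, either $z\le z_n\le\mu_m$, or $\varphi(z)\ge\sqrt{\theta_n}$. So the number $C$ of changes of copy before $M$ satisfies $\E C\le L/\sqrt{\theta_n}$.

Let $p_m$ be the probability that $s_m$ is nonabsorbing. Since $x^2\le2\mu_m+2(x-\xi_m)^2$, in every nonabsorbing state the probability of absorption is at most $2\mu_m+2L_m$. Thus $p_{m+1}\ge(1-2\mu_m)p_m-2\E L_m$. As $\sum_{m<M}\mu_m\le1/\gamma$, for $n$ large
$$
p_M\ge\exp(-4/\gamma)-2L .
$$
If $s_M$ is nonabsorbing, $[1,M)$ splits into at most $C+1$ intervals, each spent in one copy. On each of them the bad stages carry at least half of the retained weight, minus $4\theta_n$. Therefore
\begin{equation}\label{low}
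\E\Theta\ge\frac{\gamma}{2D}\big(\exp(-4/\gamma)-2L\big)-4\theta_n-4\sqrt{\theta_n}\,L .
\end{equation}
Together, (\ref{up}) and (\ref{low}) give $17L\ge\frac{\gamma}{2D}\exp(-4/\gamma)-o(1)$. \qed

\medskip
{\bf Proof of Theorem \ref{B}}

Fix $t^*\in(1-\gamma,1)$ and let $M'\ge M$ be the last index with $t_{M'}\le t^*$. For $n$ large, $\mu_m\le1/4$ for all $m<M'$. Multiplying (\ref{loss}) by $\rho_{m+1}$ gives
$$
\E\big[\alpha_mg_m+\rho_{m+1}F_{\mu_m}(s_{m+1})-\rho_mF_{\mu_m}(s_m)\big]\le-\tfrac13\rho_{m+1}\E L_m .
$$
The sequence $\xi_m=\sqrt{\alpha_m}\,\rho_{m+1}^{-1/2}$ is the product of two monotone sequences, so its total variation over $m<M'$ is at most $2\sqrt{\alpha_1/(1-t^*)}$. The total variation of $F_{\mu_m}$ is thus $o(1)$.

Sum over $m<M'$, using $F_{\mu_1}(A_1)\le1/2$ and $\rho_{m+1}\ge\gamma$ for $m<M$, and bound the later payoffs by 1. With Lemma \ref{L} we obtain, along the extracted sequence,
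$$
v_{\Pi_n}(A_1)\le\frac12-\frac{\gamma L_0}3+(1-t^*)+o(1).
$$
Since $L_0$ does not depend on $t^*$, the theorem follows. \qed

\section{Extensions}

\subsection{Countably many states}

Let $S$ be countable, let $q(\cdot\,|\,s,\cdot,\cdot)$ be continuous for the $\ell^1$ norm at each $s$, and understand every convergence of values as uniform on $S$. Then Theorems \ref{A} and \ref{C} hold, with {\bf Q} uniform in the initial state, provided that the strategies may also recall \emph{one} earlier state: the state at the beginning of the current period, in the sense of Lemma \ref{bal}.

In Step 1 of that lemma there are countably many functions, so they are still simultaneously differentiable almost everywhere. They are uniformly Lipschitz, and the laws $q(\cdot\,|\,s,\cdot,\cdot)$ form a compact subset of $\ell^1$, so Lemma \ref{env} applies. In Step 2, treat each starting state $s$ of the period separately, with the single coordinate $Z_i(s)$ and $d=1$. On every block the players still use one of the pairs $\pi_\kappa$. Hence Step 3 holds conditionally on any history, and the rest is unchanged.

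\subsection{Questions}

We do not know whether this extra state can be dispensed with when $S$ is infinite. That is the relevant case for games with signals, where the state is a belief. For finite $S$, it also remains to characterize the games that have one pair of rules valid along all vanishing sequences. This class contains the games of Theorem \ref{D} and is contained in that of Theorem \ref{C}.

\end{document}
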